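# Replayed Optimistic Dual Descent for Network Resource Allocation: Optimal Rates Under Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—In stochastic network resource allocation, $K$ nodes act on private random states in every slot and must jointly meet long-term constraints. For delays of at most $\tau$ slots and a smooth dual function, Bedi and Rajawat proved that asynchronous incremental dual descent with step size $\epsilon$ has optimality gap $O(\epsilon K^2(1+\tau))$. This paper gives a ring algorithm whose gap is $O(\epsilon K)$ for every sequence of finite delays, without smoothness or Slater's condition. With diminishing steps, its allocations are almost surely optimal and feasible in the limit. Over $T$ slots, its utility loss and constraint violation are $O(\sqrt{K/T}+K(1+\bar\tau_T)/T)$, where $\bar\tau_T$ is the largest running mean of the delays and need not be known. A matching lower bound holds for all algorithms. The worst-case error of the earlier algorithm is shown to be $\Omega(K\sqrt{\tau/T})$.

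**Index Terms**—Resource allocation, asynchronous algorithm, stochastic dual descent, minimax rate.

## I. Introduction

Nodes in a communication network share power, bandwidth and interference budgets. When these budgets need only be met on average, they can be enforced through prices. Each node responds to the prices and its own channel state, and the prices are corrected using the observed consumption [2], [3]. No knowledge of the channel statistics is needed.

In a heterogeneous network, prices travel slowly and irregularly, while allocations are still due in every slot. Bedi and Rajawat [1] addressed this with asynchronous incremental stochastic dual descent (AIS-DD), which uses stale prices and gradients. Its guarantee contains a permanent utility loss proportional to the largest delay. This paper shows that the loss is real for AIS-DD and that a different algorithm avoids it.

### A. Contributions and organization

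The proposed method is called replayed optimistic dual descent (RO-DD). The main result, Theorem 2, improves the primal guarantee in [1, Thm. 2] in three ways.

1. The asymptotic gap falls from $O(\epsilon K^2(1+\tau))$ to $O(\epsilon K)$, using the same local maximization.
2. Bounded delays, Lipschitz dual gradients, Slater's condition and non-atomic states are no longer assumed.
3. With diminishing steps, optimality and feasibility are exact and hold almost surely.

Theorem 3 then determines the minimax finite-time error up to a universal constant and shows that AIS-DD does not attain it.

RO-DD has additional costs. Each node randomizes, solves up to two local problems per slot, and stores one vector per communication round. With $d$ constraints, the dimension-free rate uses a regularized local problem. With the local problem of [1], the delay term gains a factor $O(d^{1/4})$.

Sec. II states the problem and Sec. III the algorithm. Sec. IV contains the results, Sec. V gives an application, and Sec. VI concludes.

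### B. Related work

Synchronous dual methods for online allocation are analyzed in [2]–[4]. With delayed feedback, the gap bounds in [1], [5] grow linearly in the delay. For adversarial losses with long-term constraints, the regret bound in [6] contains a term $\sqrt{\tau T}$. The asynchronous primal-dual method of [7] converges to a regularized saddle point, assuming smoothness, strong convexity and bounded delays. Infrequent price updates are treated in [8] by centralized re-solving under non-degeneracy assumptions.

In smooth stochastic optimization, delay is known to affect only lower-order terms [9], and mini-batching gives rates in terms of delay quantiles [10]. For nonsmooth problems, smoothing [11], [12] and primal-dual methods [13], [14] separate the number of rounds from the number of samples. These guarantees concern an output point. Here every allocation counts, including those made during a long wait, and nodes cannot agree in real time on which policy to use.

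The dual analysis below adapts known ideas. It uses optimistic learning in a zero-sum game [15], [16], with regularization and perturbation treated through one potential as in [17]. The factor $d^{1/4}$ is familiar from [12]. Optimism has also been applied to games with a known fixed delay, with regret quadratic in that delay [18]. The new elements here are the replay protocol and the resulting Theorems 2 and 3.

Throughout, $\|\cdot\|$ is the Euclidean norm, $[z]^+$ is the projection onto the non-negative orthant, and $[z]^-:=[-z]^+$.

## II. Problem formulation

### A. Problem statement

In slot $t$, node $i$ observes a state $h_t^i$ of unknown distribution. It then chooses an action $a=(x,p)\in\mathcal A^i(h_t^i):=\mathcal X^i\times\Pi^i(h_t^i)$. The action earns utility $f^i(x)$ and contributes the constraint vector
$$g^i(h,a)=u^i(x)+v^i(h,p)\in\mathbb R^d.$$
The set $\mathcal X^i$ is compact and convex, and $f^i,u^i$ are continuous and concave. No convexity is required of $v^i$ or $\Pi^i$. The benchmark is
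$$\mathsf P:=\sup_{x^i,\,p^i(\cdot)}\ \sum_{i=1}^K f^i(x^i)\quad\text{s.t.}\quad\sum_{i=1}^K\mathbb E\,g^i\big(h^i,(x^i,p^i(h^i))\big)\succeq0,\tag{1}$$
which is assumed feasible. All local maxima below are assumed to be attained by measurable selections.

For a price $\lambda\succeq0$, the *best response* $a^i(h,\lambda)$ maximizes $f^i(x)+\langle\lambda,g^i(h,a)\rangle$. The dual function and its optimal value are
$$D(\lambda):=\sum_i\mathbb E\max_{a\in\mathcal A^i(h^i)}\big[f^i(x)+\langle\lambda,g^i(h^i,a)\rangle\big],\qquad\mathsf D:=\inf_{\lambda\succeq0}D(\lambda).$$
Weak duality gives
$$\sum_i\min f^i\le\mathsf P\le\mathsf D\le D(0)=\sum_i\max f^i.\tag{2}$$
Let $F:=\sum_i(\max f^i-\min f^i)$.

Write $x_t^i$ and $g_t^i$ for the allocation and constraint vector realized in slot $t$. Set $\bar x_T^i:=\frac1T\sum_{t\le T}x_t^i$ and $\bar g_T:=\frac1T\sum_{t\le T}\sum_i g_t^i$. The optimality gap and the constraint violation are
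$$G_T:=\mathsf P-\sum_i f^i(\bar x_T^i),\qquad W_T:=\|[\bar g_T]^-\|.$$

### B. Existing approaches and challenges

In AIS-DD, the nodes form a ring. Node $i$ allocates the best response to a stale price $\lambda^{i-1}_{t-\pi_i(t)}$ and forwards
$$\lambda_t^i=\big[\lambda_t^{i-1}-\epsilon\,g^i_{t-\delta_i(t)}\big]^+,\qquad\lambda_t^0:=\lambda_{t-1}^K.\tag{3}$$
The total staleness caused by $\pi_i$ and $\delta_i$ is at most $\tau$.

Two difficulties must be overcome to improve on (3). First, the price can move by order $\epsilon K\tau$ before the nodes react, which produces wasteful oscillations. Second, dual methods achieve feasibility by balancing policies against one another. Holding the latest policy during a long wait destroys that balance.

## III. Proposed algorithm

RO-DD learns a sequence of policies whose every initial segment is nearly optimal and feasible on average. A separate protocol decides when each policy is used. The parameters are $\eta>0$ and integer batch sizes $m_r\ge1$. The step size per sample is $\epsilon_r:=\eta/m_r$.

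### A. Smoothed responses

A policy is indexed by a pair $(r,s)$ with $r\ge1$ and $s\in\mathbb R^d_+$. All nodes use the same one of the following two rules, with fresh private randomness at each use. The constant $V$ is the moment bound of Sec. IV-A.

**Perturbed response.** Draw $Z\in[0,1]^d$ with independent coordinates of density $2\sin^2(\pi z)$. Take the action $a^i(h,(s+wZ)/r)$, where $w:=4\pi\eta KV$. For this rule, set $\kappa:=(8\pi\sqrt d)^{1/2}$.

**Regularized response.** Let $\mathcal Y^i(h):=\{(f^i(x),g^i(h,a)):a\in\mathcal A^i(h)\}$. Solve
$$\max_{(y,z)\in\operatorname{conv}\mathcal Y^i(h)}\ ry+\langle s,z\rangle-\eta K\|z\|^2.\tag{4}$$
Write the maximizer as a mixture of at most $d+2$ actions and draw one from that mixture. For this rule, set $\kappa:=1$.

### B. Optimistic dual descent over a ring

Learning proceeds in rounds, starting from $\lambda_0=s_1=0$. In round $r$, node 1 sends $s_r$ around the ring. After receiving it, each node evaluates policy $(r,s_r)$ on its next $m_r$ states. These *trials* are computations only and need not be the actual allocations.

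On a second lap, each node adds its trial constraint vectors to a running sum. With $m_r\hat\gamma_r$ denoting the total, node 1 sets
$$\lambda_r=[\lambda_{r-1}-\eta\hat\gamma_r]^+,\qquad S_r=\sum_{k=1}^r\lambda_k,\qquad s_{r+1}=S_r+\lambda_r.\tag{5}$$
The extra copy of $\lambda_r$ is an optimistic prediction of the next price. Policy $(r,s_r)$ is henceforth called policy $r$.

Round $r$ occupies slots $T_{r-1}+1,\dots,T_r$, where $T_0=0$. Its *delay* is $\tau_r:=T_r-T_{r-1}-m_r$. If a message can always circle the ring within $\tau$ slots, as the implementation in [1] requires, then $\tau_r\le2\tau$.

### C. Allocation by replay

Each node passes through phases $j=0,1,\dots$. In phase $j$ it uses policies $1,2,\dots$ in order, each for a *block* of $2^j$ slots. If the next policy has not arrived, it enters the next phase and replays from policy 1. Learning is never restarted.

One integer keeps the nodes aligned. On the second lap of round $r$, each node reports its phase in its last trial slot. The largest report, $\ell_{r+1}$, is sent out with $s_{r+1}$. Set $\ell_1=0$.

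> **Algorithm 1: Allocation at node $i$**
>
> (S0) Set $j=0$ and $r=1$.
>
> (S1) Allocate with policy $r$ for $2^j$ slots.
>
> (S2) If $s_{r+1}$ has arrived and $\ell_{r+1}\le j$, increase $r$ by one. Otherwise, increase $j$ by one and set $r=1$.
>
> (S3) Return to (S1).

## IV. Convergence results

### A. Assumptions and known results

**A1. Independent states.** The $h_t^i$ are independent across nodes and slots, and identically distributed across slots.

**A2. Bounded moments.** For the perturbed response, $\mathbb E\|g^i(h^i,a^i(h^i,\lambda))\|^2\le V^2$ for all $i$ and $\lambda\succeq0$. For the regularized response, each $\mathcal Y^i(h)$ is compact and $\mathbb E\max_a\|g^i(h^i,a)\|^2\le V^2$.

**A3. Finite delays.** Every message eventually arrives. Delivery times are independent of the states and the nodes' random draws, and are treated as deterministic by conditioning.

The first form of (A2) is the moment assumption of [1]. The conditioning argument in [1, App. A] also relies on the independence in (A1) and (A3).

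Assume in addition delays at most $\tau$, non-atomic states, Slater's condition and $L$-Lipschitz local dual gradients. Then [1, Thm. 2] gives asymptotic feasibility in the mean and
$$\limsup_{T\to\infty}\mathbb EG_T\le\epsilon K^2\Big[\frac{V^2}{2}+\tau(B'LV+2V^2)\Big],\tag{6}$$
where $B'$ bounds the mean norm of the dual iterates. The corresponding dual error in [1, Thm. 1] is $\epsilon K^2V^2(1+4\tau)/2$.

### B. Convergence of the dual iterates

Let $\bar\lambda_R:=S_R/R$ and $b:=\eta\kappa^2K^2V^2$.

**Theorem 1.** *Under (A1)–(A3), for all $R\ge1$ and $\mu\succeq0$,*
$$\mathbb ED(\bar\lambda_R)\le D(\mu)+\frac1R\Big(b+\frac{\|\mu\|^2}{2\eta}+KV^2\sum_{r\le R}\epsilon_r\Big).$$
*In particular, $\mathbb ED(\bar\lambda_R)\to\mathsf D$ if $\epsilon_r\to0$. If $\epsilon_r=\epsilon$, then $\limsup_R\mathbb ED(\bar\lambda_R)\le\mathsf D+\epsilon KV^2$.*

Let $\phi(r,s)$ and $\gamma(r,s)$ be the mean utility and mean constraint vector of policy $(r,s)$, summed over the nodes. Write $\phi_r:=\phi(r,s_r)$, $\gamma_r:=\gamma(r,s_r)$ and $\xi_r:=\hat\gamma_r-\gamma_r$. The definition of $D$ gives
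$$\phi_r+\langle\mu,\gamma_r\rangle\le D(\mu)\qquad(\mu\succeq0).\tag{7}$$

Let $\mathcal F_t$ be generated by all states and random draws through slot $t$. Given $\mathcal F_{T_{r-1}}$, the vector $s_r$ is fixed, and the $Km_r$ trial vectors are independent with second moments at most $V^2$. Hence
$$\mathbb E[\xi_r\mid\mathcal F_{T_{r-1}}]=0,\qquad\mathbb E[\|\xi_r\|^2\mid\mathcal F_{T_{r-1}}]\le KV^2/m_r.\tag{8}$$
The following inequality is proved in Appendix A.

**Lemma 1.** *For all $R\ge1$ and $\mu\succeq0$, on every sample path,*
$$RD(\bar\lambda_R)+\frac{\|\lambda_R-\mu\|^2}{2\eta}\le\sum_{r\le R}\big(\phi_r+\langle\mu,\gamma_r\rangle\big)+b+\frac{\|\mu\|^2}{2\eta}+N_R(\mu),\tag{9}$$
*where $N_R(\mu):=\sum_{r\le R}\big(\eta\|\xi_r\|^2+\langle\mu-\lambda_{r-1},\xi_r\rangle\big)$.*

*Proof of Theorem 1.* By (8),
$$\mathbb EN_R(\mu)\le KV^2\sum_{r\le R}\epsilon_r.\tag{10}$$
Substituting (7) into (9) and taking expectations gives the bound. The limits follow by letting $R\to\infty$ and then taking the infimum over $\mu$. ∎

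### C. Primal near optimality and feasibility

The delays enter only through
$$\bar\tau_T:=\max_{R\ge1}\frac{\min\{T,\ \tau_1+\dots+\tau_R\}}{R}.\tag{11}$$
This is at most the largest running mean of the delays. An outage of length $\Delta$ in round $R$ raises it by at most $\Delta/R$. For every fixed $R$ we have $\bar\tau_T\le\max\{\tau_1+\dots+\tau_R,\,T/R\}$. Thus $\bar\tau_T/T\to0$ for *every* sequence of finite delays.

**Theorem 2.** *Assume (A1)–(A3). In parts A and B, let $m_r=m$, $\epsilon=\eta/m$ and $\rho_T:=8(m+\bar\tau_T)/T$.*

**A. Near optimality.** *For every $T$,*
$$\mathbb EG_T\le\epsilon KV^2+\rho_T(b+F).\tag{12}$$
*In particular, $\limsup_T\mathbb EG_T\le\epsilon KV^2$.*

**B. Feasibility.** *For every $T$ and $\mu\succeq0$,*
$$\mathbb EW_T\le\rho_T\Big(\frac{2\|\mu\|}{\eta}+3\kappa KV\Big)+\sqrt{\rho_T}\left(3V\sqrt{\frac Km}+\sqrt{\frac{2(D(\mu)-\mathsf D)}{\eta}}\right).\tag{13}$$
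*In particular, $\mathbb EW_T\to0$.*

**C. Almost sure optimality.** *If $\sum_r\epsilon_r/r<\infty$, for example if $m_r=r$, then almost surely $\limsup_T G_T\le0$ and $W_T\to0$.*

Compared with (6), the limiting gap is smaller by a factor of order at least $K(1+\tau)$. The delays affect only the transient.

The proof rests on the next lemma, established in Appendix B. It says that, apart from a few slots, all nodes use the same initial segments of the policy sequence equally often. Define
$$\Theta_T:=\max_{R\ge1}\frac{\min\{T,T_R\}}{R}.$$
As with (11), $\Theta_T/T\to0$. For constant batches, $\Theta_T\le m+\bar\tau_T$.

**Lemma 2.** *For every $T$ there are deterministic integers $J\ge0$ and $R_0,\dots,R_J\ge0$ with the following properties. By the end of slot $T$, every node has completed blocks $1,\dots,R_j$ of each phase $j\le J$. Moreover,*
$$0\le T-\sum_{j\le J}2^jR_j\le M:=\sum_{j\le J}2^j\le8\Theta_T.$$

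*Proof of Theorem 2.* Set $U_0=Y_0=0$ and
$$U_R:=R\mathsf D-\sum_{r\le R}\phi_r,\qquad Y_R:=\frac{\|\lambda_R\|}{\eta}+\Big\|\sum_{r\le R}\xi_r\Big\|.$$
By (5), $\sum_{r\le R}\hat\gamma_r\succeq-\lambda_R/\eta$. Therefore $\|[\sum_{r\le R}\gamma_r]^-\|\le Y_R$. Taking $\mu=0$ in (9) gives
$$U_R+\frac{\|\lambda_R\|^2}{2\eta}\le b+N_R(0).\tag{14}$$

The policy index used by node $i$ in slot $t$ is deterministic, and that policy is $\mathcal F_{t-1}$-measurable. Center each $f^i(x_t^i)$ and $g_t^i$ at its conditional mean given $\mathcal F_{t-1}$. Let $X_T^f$ and $X_T^g$ be the sums of the centered terms over $i$ and $t\le T$. These are martingales whose increments have uniformly bounded second moments, and $\mathbb E\|X_T^g\|^2\le KV^2T$.

Over the blocks of Lemma 2, the conditional means sum to $\sum_j2^j\sum_{r\le R_j}(\phi_r,\gamma_r)$. Every node has the same number $n_0\le M$ of other slots. By (2), those slots contribute utility at least $n_0(\mathsf D-F)$. Their mean constraint vectors have total norm at most $n_0KV$. Concavity of $f^i$ and subadditivity of $\|[\cdot]^-\|$ now give
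$$TG_T\le\sum_j2^jU_{R_j}+MF-X_T^f,\qquad TW_T\le\sum_j2^jY_{R_j}+MKV+\|X_T^g\|.\tag{15}$$

*Part A.* By (10) and (14), $\mathbb EU_R\le b+R\epsilon KV^2$. Insert this into (15), and use $\sum_j2^jR_j\le T$ and $M\le\rho_TT$.

*Part B.* From (7), (9), (10) and $D(\bar\lambda_R)\ge\mathsf D$,
$$\mathbb E\|\lambda_R-\mu\|^2\le\|\mu\|^2+2\eta b+2\eta R\big(\epsilon KV^2+D(\mu)-\mathsf D\big).$$
Together with (8), this yields
$$\mathbb EY_R\le\frac{2\|\mu\|}{\eta}+\sqrt2\,\kappa KV+\sqrt R\left((1+\sqrt2)V\sqrt{\frac Km}+\sqrt{\frac{2(D(\mu)-\mathsf D)}{\eta}}\right).$$
By Cauchy–Schwarz, $\sum_j2^j\sqrt{R_j}\le\sqrt{MT}\le T\sqrt{\rho_T}$. Also,
$$\mathbb E\|X_T^g\|/T\le V\sqrt{K/T}\le V\sqrt{\rho_TK/(8m)}.$$
Substitution into (15) proves (13), since $\sqrt2\kappa+1\le3\kappa$ and $1+\sqrt2+8^{-1/2}<3$.

*Part C.* By (2), $U_R\ge-RF$. Since $\epsilon_r\le\eta$, (10) and (14) give $\mathbb E\|\lambda_R\|^2=O(R)$. It follows from (8) and $\sum_r\epsilon_r/r<\infty$ that the martingales
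$$\sum_r\frac{\langle\lambda_{r-1},\xi_r\rangle}{r}\quad\text{and}\quad\sum_r\frac{\xi_r}{r}$$
are bounded in $L^2$, and that $\sum_r\|\xi_r\|^2/r$ has finite mean. All three series therefore converge almost surely.

By Kronecker's lemma, $N_R(0)=o(R)$ and $\sum_{r\le R}\xi_r=o(R)$. Then (14) gives $[U_R]^+=o(R)$ and $\|\lambda_R\|=O(\sqrt R)$, so $Y_R=o(R)$.

Thus, for each $\alpha>0$, there is a finite random $C_\alpha$ with $\max\{U_R,Y_R\}\le C_\alpha+\alpha R$ for all $R$. Each sum over $j$ in (15) is then at most $MC_\alpha+\alpha T$. We have $M/T\to0$, and the martingale strong law gives $X_T^f/T\to0$ and $X_T^g/T\to0$. Letting $T\to\infty$ and then $\alpha\to0$ completes the proof. ∎

### D. The optimal rate

Let $\mathcal C$ be the class of instances that satisfy (A1) and the second form of (A2), have $F\le KBV$, and have a dual minimizer $\lambda^\star$ with $\|\lambda^\star\|\le B$. Both response rules apply to this class. Measure the error by
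$$\mathcal E_T:=[\mathbb EG_T]^++B\,\|[\mathbb E\bar g_T]^-\|.$$

One of the lower bounds concerns a restricted family. Call a round-based method *zero-respecting* if each trial and allocation in round $r$ is obtained as in (4) from an objective $y+\langle\nu,z\rangle-\beta\|z\|^2$. Here $\beta>0$ is arbitrary, and $\nu$ must vanish in every coordinate in which all trial vectors of earlier rounds vanished. Regularized RO-DD is such a method.

**Theorem 3.** *Let $K\ge2$.*

**(a) Upper bound.** *Take $\eta=B/(\kappa KV)$ and $m=\lceil\kappa^{-1}\sqrt{T/K}\rceil$. For every instance in $\mathcal C$ and all delays satisfying (A3),*
$$\mathcal E_T\le[\mathbb EG_T]^++B\,\mathbb EW_T\le66BV\left(\sqrt{\frac KT}+\frac{\kappa K(1+\bar\tau_T)}{T}\right).$$

**(b) All algorithms.** *Let $1\le\tau\le T$. Suppose no message is delivered before the end of slot $\tau$, and communication is instantaneous and unlimited afterwards. Consider any algorithm whose nodes initially know only $K,T,\tau,B,V$ and their own functions and action sets. On some instance in $\mathcal C$ with $d=1$,*
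$$\mathcal E_T\ge\frac{BV}{48}\left(\sqrt{\frac KT}+\frac{K\tau}{T}\right).$$

**(c) Every delay sequence.** *For every $T$ and sequence $(\tau_r)$, some instance in $\mathcal C$ forces $\mathcal E_T\ge KBV\bar\tau_T/(3T)$ on all zero-respecting methods whose round $r$ lasts at least $\tau_r$ slots.*

**(d) AIS-DD.** *Let $B=V=1$, $\tau\ge2$ and $\epsilon\le1/(3K)$, and start (3) at zero. There are an instance in $\mathcal C$ and delays at most $\tau$, satisfying all assumptions of [1], for which*
$$\liminf_T G_T\ge\frac K6\min\{1,\epsilon K(\tau+1)\}.$$
*For every $T$, the worst-case error over $\mathcal C$ and such delays is at least $\frac K6\min\{1,\sqrt{(\tau+1)/T}\}$.*

On the network in (b), RO-DD has $\bar\tau_T\le\tau$. With $\kappa=1$, parts (a) and (b) therefore match in $K$, $T$, $\tau$, $B$ and $V$, with no logarithmic factors. The tuning in (a) uses no information about the delays. Part (c) shows that (11) is the right measure for each individual delay sequence, though only within the zero-respecting family. The step sizes excluded in (d) are those for which (6) already exceeds the trivial bound $F$.

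*Proof of Theorem 3.* Let $Q$ be the expression in parentheses in (a). The parameter choices give
$$\frac1{\kappa m}\le Q,\qquad\kappa K\rho_T\le8Q,\qquad b=\kappa KBV,\qquad\epsilon KV^2=\frac{BV}{\kappa m}.$$
Hence (12) gives $\mathbb EG_T\le17BVQ$. With $\mu=\lambda^\star$, (13) gives $\mathbb EW_T\le(40+3\sqrt8)VQ\le49VQ$. Jensen's inequality completes (a). Parts (b)–(d) are proved in Appendix C. ∎

## V. Application to rate and power allocation

Consider the wireless example of [1]. Node $i$ chooses a rate $x\in[x_{\min},x_{\max}]$ and a power $p\in[0,p_{\max}]$, and
$$g^i(h,a)=\big(\tfrac12\log(1+hp)-x,\ P_0-p\big),$$
where $KP_0$ is the average power budget. Suppose that $\mathbb E\log^2(1+h^ip_{\max})<\infty$ and that the problem is strictly feasible. It then belongs to $\mathcal C$ for suitable $B$ and $V$.

Since $d=2$, the perturbed response has $\kappa<6$. At the perturbed price $\nu$, its power rule is ordinary water-filling: $\nu_1/(2\nu_2)-1/h$, clipped to $[0,p_{\max}]$. If a lap takes at most $\tau$ slots, Theorem 3(a) reaches $\mathcal E_T\le\alpha KBV$ with
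$$T=O\Big(\frac1{K\alpha^2}+\frac{1+\tau}{\alpha}\Big).$$
By Theorem 3(d), a guarantee of this accuracy for AIS-DD over $\mathcal C$ requires $T=\Omega(\tau/\alpha^2)$ when $\alpha<1/6$.

## VI. Conclusion

Communication delay need not cause any permanent loss in stochastic resource allocation. Replaying optimistically learned policies gives a delay-independent gap with constant steps and almost sure optimality with diminishing steps. It also attains the minimax finite-time error. The analysis does not cover time-correlated states or state-dependent delays. It remains open whether the factor $d^{1/4}$ is necessary when only best responses are available.

## Appendix A: Proof of Lemma 1

*1) A potential.* For each response rule we construct a convex function $\Phi$ on $[0,\infty)\times\mathbb R_+^d$ such that, for $r\ge1$, $r'\ge0$ and $s,s'\succeq0$,
$$\Phi(r',s')\ge\Phi(r,s)+(r'-r)\phi(r,s)+\langle s'-s,\gamma(r,s)\rangle,\tag{16}$$
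$$\|\gamma(r,s')-\gamma(r,s)\|\le\frac{\|s'-s\|}{2\eta},\tag{17}$$
$$\Phi(r,s)-\Phi(0,0)\ge rD(s/r)-b.\tag{18}$$

*Regularized response.* Let $\Phi$ be the expected optimal value of (4), summed over the nodes. Evaluating the objective for $(r',s')$ at the maximizer for $(r,s)$ proves (16).

Let $(y,z)$ and $(y',z')$ be maximizers for $(r,s)$ and $(r,s')$ at the same state. Adding their optimality conditions gives $2\eta K\|z'-z\|^2\le\langle s'-s,z'-z\rangle$. Hence $\|z'-z\|\le\|s'-s\|/(2\eta K)$. Taking expectations and summing over nodes proves (17).

Finally, $\Phi(0,0)\le0$, and (A2) gives $\Phi(r,s)\ge rD(s/r)-\eta K^2V^2$. This proves (18).

*Perturbed response.* Let $\phi^0(\lambda)$ and $\gamma^0(\lambda)$ be the network means under best responses to $\lambda\succeq0$. Then $\phi^0$ is bounded and $\|\gamma^0\|\le KV$. Define
$$H(r,s):=\sup_{\lambda\succeq0}\big[r\phi^0(\lambda)+\langle s,\gamma^0(\lambda)\rangle\big],\qquad\Phi(r,s):=\mathbb EH(r,s+wZ).$$
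For $r>0$, the supremum is attained at $\lambda=s/r$ and equals $rD(s/r)$. Using $\lambda=(s+wZ)/r$ in $H(r',s'+wZ)$ and averaging proves (16).

The function $H$ is $KV$-Lipschitz in $s$, so $|\Phi-H|\le KVw\sqrt d=b/2$. Since $H(0,0)=0$, (18) follows.

The density $q$ of $Z$ is continuously differentiable on $\mathbb R^d$. The coordinates of $\nabla\log q(Z)$ are independent and centered, each with variance $\int_0^18\pi^2\cos^2(\pi z)\,dz=4\pi^2$. For any shift $\zeta$, therefore,
$$\int|q(z-\zeta)-q(z)|\,dz\le\int|\langle\zeta,\nabla q(z)\rangle|\,dz\le2\pi\|\zeta\|.$$
Since $\gamma(r,s)=\int_{\mathbb R^d_+}\gamma^0(wz/r)\,q(z-s/w)\,dz$, its Lipschitz constant in $s$ is at most $2\pi KV/w=1/(2\eta)$. This proves (17).

*2) Telescoping.* Let $\omega_r:=\lambda_r-\lambda_{r-1}$ and $S_0:=0$. Then $S_r=s_r+\omega_r$ and $S_{r-1}=s_r-\lambda_{r-1}$. By (16), $\gamma(r,\cdot)$ is a subgradient of $\Phi(r,\cdot)$. Integrating it from $s_r$ to $S_r$ and using (17) gives
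$$\Phi(r,S_r)\le\Phi(r,s_r)+\langle\omega_r,\gamma_r\rangle+\frac{\|\omega_r\|^2}{4\eta}.$$
Also by (16), $\Phi(r-1,S_{r-1})\ge\Phi(r,s_r)-\phi_r-\langle\lambda_{r-1},\gamma_r\rangle$. Subtracting,
$$\Phi(r,S_r)-\Phi(r-1,S_{r-1})\le\phi_r+\langle\lambda_r,\gamma_r\rangle+\frac{\|\omega_r\|^2}{4\eta}.\tag{19}$$

The optimality condition of the projection in (5) gives
$$\langle\lambda_r-\mu,\hat\gamma_r\rangle\le\frac{\|\lambda_{r-1}-\mu\|^2-\|\lambda_r-\mu\|^2-\|\omega_r\|^2}{2\eta}.$$
Substitute $\hat\gamma_r=\gamma_r+\xi_r$ and use $-\langle\omega_r,\xi_r\rangle\le\|\omega_r\|^2/(4\eta)+\eta\|\xi_r\|^2$. The result is
$$\langle\lambda_r-\mu,\gamma_r\rangle+\frac{\|\omega_r\|^2}{4\eta}\le\frac{\|\lambda_{r-1}-\mu\|^2-\|\lambda_r-\mu\|^2}{2\eta}+\eta\|\xi_r\|^2+\langle\mu-\lambda_{r-1},\xi_r\rangle.$$
Insert this into (19), sum over $r\le R$, and apply (18) to obtain (9). ∎

## Appendix B: Proof of Lemma 2

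Phases and labels depend only on delivery times and batch sizes, so they are deterministic. The labels $\ell_r$ are non-decreasing. A node completes at least one block in every phase that it leaves.

*1) Agreement within one block.* Suppose a node leaves phase $j$ after $R$ blocks. We claim that no node starts block $R+2$ of phase $j$.

If the node left because $\ell_{R+1}>j$, then $\ell_{R+2}>j$. Otherwise it had not received $s_{R+1}$. Its trials for round $R+1$ then occur in a later phase, and again $\ell_{R+2}>j$. In both cases (S2) forbids block $R+2$ in phase $j$.

*2) The common blocks.* Let $J$ be the lowest phase occupied by any node in slot $T$. For $j\le J$, let $R_j$ be the smallest number of phase-$j$ blocks that any node has completed by the end of slot $T$. Clearly $\sum_j2^jR_j\le T$.

Every node has left each phase $j<J$. By the claim, each spent at most $2^j(R_j+1)$ slots there.

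Now take a node attaining $R_J$. If it is in phase $J$ in slot $T$, it has spent at most $2^J(R_J+1)$ slots in that phase. If it has left, the claim gives the same bound for a node that is still in phase $J$. Counting the slots of the node in phase $J$ gives, in either case,
$$T\le\sum_{j\le J}2^j(R_j+1)=\sum_{j\le J}2^jR_j+M.$$

*3) Bound on $M$.* If $J=0$, then $M=1\le\Theta_T$. Otherwise, consider the earliest slot $t\le T$ in which some node is in phase $J$. The labels it holds were formed in earlier slots, so they are at most $J-1$. It must therefore have left phase $J-1$, after some $R\ge1$ blocks, because $s_{R+1}$ had not arrived.

Every node holds $s_{R+1}$ in slot $T_{R+1}$, so $t<T_{R+1}$. Hence
$$R\,2^{J-1}<t\le\min\{T,T_{R+1}\}\le(R+1)\Theta_T.$$
Thus $2^{J-1}<2\Theta_T$, and $M<2^{J+1}<8\Theta_T$. ∎

## Appendix C: Proof of Theorem 3(b)–(d)

By scaling, take $B=V=1$. For any dual minimizer of norm at most one,
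$$\mathcal E_T\ge\mathbb E\big[G_T-\langle\lambda^\star,\bar g_T\rangle\big].\tag{20}$$
Unless specified otherwise, the states are uniform on $[0,1]$ and have no effect. Where two groups are used, each has $n:=\lfloor K/2\rfloor\ge K/3$ nodes, and any remaining node has $f=g=0$.

*1) The statistical term in (b).* We use Le Cam's two-point method. Let $\alpha=(8KT)^{-1/2}$. Every node has
$$x\in[0,2\alpha],\qquad f=-x/2,\qquad g=(x+\operatorname{sgn}h)/2.$$
The density of $h$ is constant on each half of $[-1,1]$, with $\mathbb E\operatorname{sgn}h=-\theta$ and $\theta\in\{0,\alpha\}$. The prices $0$ and $1$ are dual minimizers in the two cases, so both instances lie in $\mathcal C$.

Let $\bar x:=K^{-1}\sum_i\bar x_T^i\in[0,2\alpha]$. For $\theta=0$, the expected gap is $K\mathbb E_0\bar x/2$. For $\theta=\alpha$, the violation term is at least $K(\alpha-\mathbb E_\alpha\bar x)/2$.

The relative entropy per state is at most $\alpha^2$. By Pinsker's inequality, the two laws of all $KT$ states have total variation distance at most $1/4$. Hence $\mathbb E_\alpha\bar x-\mathbb E_0\bar x\le\alpha/2$, and the two errors sum to at least $K\alpha/4$. One of them is at least $\sqrt{K/T}/24$.

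*2) The delay term in (b).* Both groups have $x\in[0,1]$ and $g=1/2-x$. The first has $f=x/2$. The second has $f=\theta x$, where $\theta\in\{0,1\}$.

For $\theta=0$, $\mathsf P=D(1/4)=n/2$. For $\theta=1$, $\mathsf P=D(3/4)=n$. In each case the right side of (20) is a time average of the nodes' non-negative shortfalls from their maximal local Lagrangian values.

A node in the first group has shortfall $(1-x)/4$ when $\theta=0$, and $x/4$ when $\theta=1$. During the first $\tau$ slots, its actions have the same law in both cases. The two errors therefore sum to at least $n\tau/(4T)$, so one is at least $K\tau/(24T)$. Taking the larger of this and the previous bound proves (b).

*3) Part (c).* We split a chain between two groups, following the idea in [19]. Let $R$ attain the maximum in (11), and take $d=R$. Let $e_1,\dots,e_R$ be the unit vectors, and put $e_0=e_{R+1}=0$.

Each node of the first group controls its own activities $x_k\in[0,1]$ for even $k\in\{0,\dots,R\}$. Each node of the second group does the same for odd $k$. Activity $k$ contributes $x_k(e_k-e_{k+1})/\sqrt R$ to the constraint vector. The only utility is $x_0/R$. The activities of one node have disjoint supports, so $\|g^i\|\le1$.

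At $\lambda^\star=\mathbf 1/\sqrt R$, the Lagrangian is the sum of $x_R/R$ over the $n$ nodes that control activity $R$. Setting all activities to one is feasible, so $\mathsf P=D(\lambda^\star)=n/R$.

A regularized response sets $x_k=0$ whenever $k\ge1$ and the price vanishes on the support of activity $k$. By induction, all prices used in round $r$ vanish in coordinates $k\ge r$. Indeed, such prices give $x_k=0$ for $k\ge r$, so the trial vectors vanish in coordinates $k\ge r+1$.

Thus $x_R=0$ throughout the first $R$ rounds, and (20) gives
$$\mathcal E_T\ge\frac{n\min\{T,\tau_1+\dots+\tau_R\}}{RT}\ge\frac{K\bar\tau_T}{3T}.$$

*4) Part (d).* Let $A:=\epsilon K(\tau+1)$ and $c:=\min\{1,A\}$, so that $\epsilon K\le c/3$. Every node has
$$x\in[0,1]^2,\qquad g=x_2-x_1,\qquad f=\frac c3x_1-\frac{2c}3x_2-\frac\epsilon4\|x\|^2.$$
This instance is strictly feasible, and strong concavity makes its dual gradient Lipschitz. Since
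$$f+\frac c2g\le-\frac c6(x_1+x_2),\tag{21}$$
we have $\mathsf P=0$ and may take $\lambda^\star=c/2$. Also $F=Kc$, so the instance lies in $\mathcal C$. The best response is $(1,0)$ at prices at most $c/3-\epsilon$, and $(0,1)$ at prices at least $2c/3+\epsilon$.

Choose $\delta_i(t)=0$ and $\pi_i(t)=(t-1)\bmod(\tau+1)$. Each node then keeps one price for a frame of $\tau+1$ slots.

- In the first frame, node $i$ uses $\epsilon(i-1)\le c/3-\epsilon$. All nodes choose $(1,0)$, and the dual variable rises to $A$.
- In the second frame, node $i$ uses $A-\epsilon(i-1)\ge2c/3+\epsilon$. All nodes choose $(0,1)$, and the dual variable returns to zero.

This cycle repeats, so $x_1+x_2=1$ in every slot and $\bar g_T\to0$. By (20) and (21), $\mathcal E_T\ge Kc/6$ for all $T$, and $\liminf_TG_T\ge Kc/6$.

For a second instance, take $x\in[0,1]$, $f=x$, $g=1/2-x$ and no delay, so that $\lambda^\star=1$. Each update raises the price by $\epsilon/2$ while it is below one, and otherwise lowers it by at most $\epsilon/2$. The projection is never active, and $\lambda_T^K\ge\frac12\min\{\epsilon KT,1\}$. Therefore
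$$\mathcal E_T\ge-\bar g_T=\frac{\lambda_T^K}{\epsilon T}\ge\frac K2\min\Big\{1,\frac1{\epsilon KT}\Big\}.$$
The product of $A$ and $1/(\epsilon KT)$ is $(\tau+1)/T$. One of them is therefore at least $\sqrt{(\tau+1)/T}$, which proves the last claim. ∎
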